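\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtcolorbox{examplebox}[1]{colframe=blue!50!black,colback=blue!10!white,title=#1,breakable}
\newtcolorbox{resultbox}{colback=green!10!white}

\newcommand{\rseq}{\mathbf{r}}
\newcommand{\Alg}{\mathcal{P}}
\newcommand{\PRP}{\Alg_{\mathtt{RP}}}
\newcommand{\PLRU}{\Alg_{\mathtt{LRU}}}
\newcommand{\LOPT}{L_{\mathtt{OPT}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}

\title{\sc Sharper Latency Guarantees for\\ Caching with Delayed Hits}
\author{Claude}
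\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In caching with \emph{delayed hits}, a page missing from a cache of size $k$ takes $Z$ time steps to fetch, and all requests for it in the meantime must wait. Gurushankar, Singer, and Subercaseaux proved that ``Least Recently Used'' (LRU) is $O(Zk)$-competitive, and conjectured that the optimal randomized ratio in their model is $\Theta(Z\log k)$.

We prove the conjecture and find the leading constant. For identical pages and an oblivious adversary, the optimal ratio lies between $1+\frac{Z+1}{2}(H_{k+1}-1)$ and $Z+\frac{Z+1}{2}(H_{k+1}-1)$, where $H_j$ is the $j$th harmonic number. We also compare against an offline cache of size $h$, for $2\le h\le k$, allowing an additive constant. With $x=h/(k-h+1)$, the optimal deterministic ratio is $1+\Theta(Zx)$, which LRU attains, and the optimal randomized ratio is $1+\Theta(Z\log(1+x))$. Other policies attain both bounds for pages with arbitrary weights and individual delays of at most $Z$. The deterministic bound also allows arbitrary integer sizes up to $h$.
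\end{abstract}

\section{Introduction}

When a cache receives requests faster than it can fetch pages, one miss can hold up many requests. Atre, Sherry, Wang, and Berger~\cite{ASWB20} modeled this effect by letting each fetch last $Z$ time steps, with one request per step. A request for a page that is already on its way is a \emph{delayed hit}, and it waits for the remainder of the fetch. The price of evicting a page thus depends on how its future requests are clustered.

\begin{examplebox}{Example 1}
Let $Z=100$. If an evicted page is later requested once, the eviction costs $100$ units of latency. If it is requested $100$ times in a row, the eviction costs $100+99+\dots+1=5050$. An offline schedule can tell these cases apart in advance, and an online policy cannot. For a cache of $k=1000$ pages, no deterministic policy has a competitive ratio below $50501$~\cite{MW20}. Our results place the best randomized ratio between $328$ and $428$.
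\end{examplebox}

Manohar and Williams~\cite{MW20} proved that deterministic policies have competitive ratio at least $1+k(Z+1)/2$. Gurushankar, Singer, and Subercaseaux~\cite{GSS25} matched this up to a constant factor by showing that LRU is $8Zk$-competitive. They conjectured that the randomized ratio is $\Theta(Z\log k)$, and asked about heterogeneous pages and about sequences of limited burstiness.

Bounds on the order of growth are available in neighboring models. Zhang \emph{et al.}~\cite{ZTL22} study file caching with bypassing, where a page occupies cache space while it is being fetched. In the journal version, Tan \emph{et al.}~\cite{TWZ25} report an asymptotically tight ratio of $O(Z\log k)$. Liu \emph{et al.}~\cite{LTC26} give deterministic and randomized algorithms, with lower bounds, for a distributed version of the problem. To our knowledge, these works determine neither the leading constant of the randomized ratio nor the benefit of giving the online policy a larger cache.

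Our main result (Theorems~\ref{thm:main} and~\ref{thm:lb}) is that, in the model of~\cite{GSS25}, the optimal randomized ratio $\rho^*(Z,k)$ against an oblivious adversary satisfies
\[
1+\frac{Z+1}{2}\,(H_{k+1}-1)\;\le\;\rho^*(Z,k)\;\le\;Z+\frac{Z+1}{2}\,(H_{k+1}-1)
\]
for all $Z,k\ge1$. In particular, $\rho^*(Z,k)=(1+o(1))\frac{Z+1}{2}\ln k$ as $k\to\infty$, uniformly in $Z$. The two bounds coincide when $Z=1$. For larger $Z$ an additive gap of $Z-1$ remains.

Our second result strengthens the guarantee for LRU itself. Suppose the offline cache has size $h\le k$, put
\[
x:=\frac{h}{k-h+1},
\]
and allow an additive constant in the guarantee. Then LRU is $(1+7Zx)$-competitive (Theorem~\ref{thm:lru}); the case $h=k$ is the $O(Zk)$ bound. For $h\ge2$ and sufficiently many pages, the optimal ratios are $1+\Theta(Zx)$ deterministically and $1+\Theta(Z\log(1+x))$ with randomization (Theorems~\ref{thm:general} and~\ref{thm:lb-aug}). Hence, for $0<\varepsilon\le1$, a cache of size $\Theta(Zh/\varepsilon)$ is necessary and sufficient for ratio $1+\varepsilon$. Theorem~\ref{thm:general} extends both upper bounds to arbitrary weights and delays of at most $Z$, and the deterministic one to page sizes up to $h$. It also gives a ratio independent of $Z$ for sequences of bounded burstiness.

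\subsection{Background}

\textbf{Classical caching.} Without delays, the optimal deterministic ratio is $k/(k-h+1)$~\cite{ST85}, and Young's \textsc{Landlord} algorithm attains it for arbitrary sizes and costs~\cite{You02}. For identical pages and $h=k$, the optimal randomized ratio is $H_k$~\cite{FKL91,MS91}; Young~\cite{You91} studied $h<k$. The $H_k$-competitive algorithms~\cite{MS91,ACN00,BMN15} keep track of the caches that an optimal schedule could currently hold, which have a layered description~\cite{KP00}. In particular, \textsc{OnlineMin} of Brodal, Moruz, and Negoescu~\cite{BMN15} selects one of these caches using random priorities. Our main policy uses a variant of that algorithm. Its analysis uses the memorylessness of exponential variables, in the spirit of~\cite{KV05}.

\textbf{Handling delays.} It is natural to simulate a classical algorithm and copy its evictions, as in~\cite{ZTL22}. The obstacle is that a page being fetched takes no space in our model, so an offline schedule can have \emph{fewer} misses with delays than without them. Our main new step is to hide from the simulated algorithm the $Z-1$ requests after each increase of its offline optimum. That optimum then bounds the number of misses of every delayed schedule from below, with no constant-factor loss. The hidden requests affect only the lower-order term of the ratio.

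For heterogeneous pages we instead show the simulated algorithm one request per page per fetch window. Lu, Ren, and Liu~\cite{LRL26} use such windows in a different problem, where the algorithm chooses how long requests wait. Our lower bounds combine the single and repeated requests of~\cite{MW20} with classical adversaries~\cite{ST85,FKL91,You91}.

\section{Finite-state machine model}

We use the machine of~\cite{GSS25}, extended to heterogeneous pages. Intervals are sets of integers. We write $[n]=\{1,\dots,n\}$, $C+p=C\cup\{p\}$, and $C-p=C\setminus\{p\}$.

\subsection{Model description}

Each page $p\in[n]$ has an integer \emph{size} $s_p\ge1$, a \emph{weight} $w_p>0$, and a \emph{delay} $Z_p\in[Z]$. Put $c_p:=w_pZ_p$. An instance is a sequence $\rseq=(r_1,\dots,r_T)\in[n]^T$. A cache of capacity $k$ starts from a fixed set $S^{(0)}$ of total size at most $k$. Step $t$ has two parts.

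\begin{examplebox}{Step $t$ of the machine}
\begin{enumerate}
\item Every page $q$ that missed at time $t-Z_q$ \emph{arrives} and is added to the cache. While the total size exceeds $k$, the schedule chooses a page to evict, possibly one that has just arrived. The resulting cache is $S^{(t)}$.
\item The page $p=r_t$ is requested.
\begin{itemize}
\item If $p\in S^{(t)}$, this is a \emph{hit}, with latency $0$.
\item Otherwise, if $p$ missed at a time $m\in(t-Z_p,t)$, this is a \emph{delayed hit}, with latency $w_p(Z_p-(t-m))$. We say that the miss at $m$ \emph{serves} it.
\item Otherwise, this is a \emph{miss}, with latency $c_p$. It serves itself.
\end{itemize}
\end{enumerate}
\end{examplebox}

A page $p$ is \emph{in flight} at time $t$ if it missed in $(t-Z_p,t)$. The cost of a schedule is its total latency. The \emph{uniform} model has $s_p=w_p=1$ and $Z_p=Z$ for all $p$, and $S^{(0)}=[k]$. It is exactly the problem $(Z,k)$-\textsc{DelayedHitsCaching} of~\cite{GSS25}.

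\subsection{Model properties}

The following facts hold for every schedule. For a time $m$ with $r_m=p$, define the \emph{aggregate delay}~\cite{ASWB20}
\[
a_m:=w_p\sum_{v\in[m,m+Z_p):\ r_v=p}\bigl(Z_p-(v-m)\bigr).
\]
It does not depend on the schedule, and $c_p\le a_m\le\frac{Z+1}{2}c_p\le Zc_p$.

\begin{proposition}\label{prop:aggregate}
Two misses on a page $p$ are at least $Z_p$ steps apart. The requests served by a miss at time $m$ have total latency exactly $a_m$.
\end{proposition}

\begin{proof}
The first claim follows from the definition of a miss. It implies that if $p$ misses at $m$, then $p$ does not arrive during $(m,m+Z_p)$. So $p$ is absent throughout $[m,m+Z_p)$, and the miss serves exactly the requests for $p$ in that interval.
\end{proof}

\begin{proposition}\label{prop:absent}
If $p\notin S^{(t)}$ and $r_v=p$ for some $v\ge t$, then $p$ misses in $(t-Z_p,v]$. Consequently, if $D$ distinct pages are requested in $[t,v]$, a schedule of capacity $h$ has at least $D-h$ misses in $(t-Z,v]$.
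\end{proposition}

\begin{proof}
If the request at $v$ is a hit, then $p$ arrived in $(t,v]$, and it missed $Z_p$ steps before arriving. Otherwise the request is served by a miss in $(v-Z_p,v]$. For the consequence, at most $h$ of the $D$ pages belong to $S^{(t)}$.
\end{proof}

\begin{proposition}\label{prop:evicted}
Suppose that $r_u=p$, or that $u=0$ and $p\in S^{(0)}$. If $p$ misses at a time $t>u$, then $p$ is evicted at some step in $(u,t]$.
\end{proposition}

\begin{proof}
This is clear if $p\in S^{(u)}$. Otherwise the request at $u$ is served by a miss at some $m\le u$. By Proposition~\ref{prop:aggregate}, $u<m+Z_p\le t$. So $p$ arrives in $(u,t]$, and yet $p\notin S^{(t)}$.
\end{proof}

\subsection{Policies and optimization}

A policy is \emph{online} if its evictions in step $t$ depend only on $r_1,\dots,r_{t-1}$ and its random bits. This matches the order of events in the machine. For example, $\PLRU$ evicts the candidate whose last request is oldest, starting with pages that were never requested. Let $\cost_h(\rseq)$ be the least cost of a schedule of capacity $h$; in the uniform model such a schedule starts from $[h]$.

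\begin{definition}[Competitiveness]
An online policy $\Alg$ of capacity $k$ is \emph{$\rho$-competitive against capacity $h$} if there is a constant $C$ such that
\[
\E[\cost(\rseq,\Alg)]\le\rho\cdot\cost_h(\rseq)+C
\]
for every fixed sequence $\rseq$. The constant may depend on the pages and the parameters, but not on $\rseq$. The policy is \emph{strictly} $\rho$-competitive if $C=0$. When $h$ is not mentioned, $h=k$.
\end{definition}

Our new policies copy a simulated cache in which fetches take no time.

\begin{definition}[Guide]
A \emph{guide} is a sequence of sets $V^{(0)},V^{(1)},\dots$, each of total size at most $k$, such that $V^{(0)}\subseteq S^{(0)}$ and $V^{(t)}\subseteq V^{(t-1)}+r_t$. The set $V^{(t)}$ may depend only on $r_1,\dots,r_t$ and random bits. The request at $t$ is a \emph{fault} if $r_t\notin V^{(t-1)}$. A policy \emph{follows} the guide if, in every step $t$, it evicts only pages outside $V^{(t-1)}$.
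\end{definition}

Every guide can be followed online, since an overfull cache contains a page outside $V^{(t-1)}$.

\begin{proposition}\label{prop:guide}
If a policy follows a guide, then each of its misses is a fault.
\end{proposition}

\begin{proof}
Suppose $p=r_t\in V^{(t-1)}$, and take the least $u$ such that $p$ belongs to all of $V^{(u)},\dots,V^{(t-1)}$. Either $r_u=p$, or $u=0$ and $p\in S^{(0)}$. The policy does not evict $p$ in $(u,t]$, so by Proposition~\ref{prop:evicted} it does not miss at $t$.
\end{proof}

\section{Priority-based upper bound}

We now prove the upper bound in our main result.

\begin{resultbox}
\begin{theorem}\label{thm:main}
In the uniform model, for all $Z,k\ge1$, there is a randomized online policy $\PRP$ that is strictly $\bigl(Z+\frac{Z+1}{2}(H_{k+1}-1)\bigr)$-competitive.
\end{theorem}
\end{resultbox}

Fix a sequence $\rseq$ and let $\LOPT:=\cost_k(\rseq)$. The policy has a deterministic part, which classifies requests, and a random part, which chooses a guide.

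\subsection{Forced requests}

We maintain a counter $N$ and sets $R_0\supseteq R_1\supseteq\dots\supseteq R_N$. Initially $N=0$ and $R_0=[k]$. They define the family
\[
\cI:=\bigl\{C\subseteq[n]\ :\ |C\cup R_i|\le k+N-i\ \text{ for all }0\le i\le N\bigr\}.
\]
A request for $p$ is handled by the first of these rules that applies.
\begin{itemize}
\item If one of the previous $Z-1$ requests was forced, the request is \emph{ignored}. Nothing changes.
\item If $\{p\}\in\cI$, the request is \emph{ordinary}. We add $p$ to every $R_i$.
\item Otherwise, the request is \emph{forced}. We add $p$ to every $R_i$, increase $N$ by one, and create the new set $R_N:=\emptyset$.
\end{itemize}
Both the classification and $\cI$ are determined by the requests alone.

\begin{examplebox}{Example 2}
Let $k=1$, $Z=2$, and $\rseq=(2,1,2,1,2,1)$. The requests at times $1$ and $4$ are forced, those at $2$ and $5$ are ignored, and those at $3$ and $6$ are ordinary. This sequence has a schedule with just two misses~\cite[Table~1]{GSS25}. Without the first rule there would be three forced requests, which is too many for a lower bound on the number of misses.
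\end{examplebox}

We use standard facts about matroids~\cite{Oxl11}. Contractions, direct sums, and truncations of matroids are matroids. When the elements have distinct values, the basis of minimum total value is unique and is found greedily. Finally, \emph{symmetric exchange} holds: for bases $A,B$ and $a\in A\setminus B$, there is $b\in B\setminus A$ such that $A-a+b$ and $B-b+a$ are both bases.

\begin{lemma}\label{lem:matroid}
At all times, $\cI$ is the family of independent sets of a matroid of rank $k$. A request for $p$ that is not ignored changes it to
\[
\cI'=\begin{cases}
\{C: C+p\in\cI\}&\text{if the request is ordinary,}\\
\{C: |C|\le k,\ C-p\in\cI\}&\text{if the request is forced.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Initially $\cI$ consists of the subsets of $[k]$. We proceed by induction, writing $N$ and $R_i$ for the values before the request.

For an ordinary request the formula is immediate. It describes contracting $p$ and adding it back as a coloop. The new bases are the old bases containing $p$, and there is at least one because $\{p\}\in\cI$.

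For a forced request, $\emptyset\in\cI$ and $\{p\}\notin\cI$. So some $j$ has $p\notin R_j$ and $|R_j|=k+N-j$. The new constraints are $|C|\le k$ and
\[
|C\cup R_i\cup\{p\}|\le k+N+1-i\qquad(0\le i\le N).
\]
If $p\notin R_i$, the new constraint $i$ for $C$ is equivalent to the old constraint $i$ for $C-p$. For $i=j$, both say that $C-p\subseteq R_j$. If $p\in R_i$, then $R_i\supseteq R_j$ because the sets are nested. Given $C-p\subseteq R_j$, the unions in the new constraint $i$ for $C$ and in the old constraint $i$ for $C-p$ then both equal $R_i$. Both constraints hold, since $\emptyset\in\cI$. This proves the formula. It describes turning the loop $p$ into a coloop and truncating to rank $k$.
\end{proof}

\subsection{Random priorities}

Before the first request, give each page $p$ an independent \emph{priority} $\xi_p$, exponentially distributed with mean $1$. The priorities are distinct with probability one, and we assume that they are. Write $\xi(C):=\sum_{p\in C}\xi_p$. Let $V^{(t)}$ be the basis of $\cI$ that minimizes $\xi$ after the first $t$ requests. In particular, $V^{(0)}=[k]$.

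\begin{lemma}\label{lem:isguide}
The sets $V^{(t)}$ form a guide. An ignored request leaves the set unchanged. A forced request adds the requested page and then removes the page of largest priority.
\end{lemma}

\begin{proof}
Let $V$ and $V'$ be the sets before and after a request for $p$. If the request is ignored, or is ordinary with $p\in V$, then $V'=V$.

Suppose it is ordinary and $p\notin V$. Both $V$ and $V'$ are old bases, and $p\in V'$. By symmetric exchange, there is $q\in V\setminus V'$ such that $V'-p+q$ and $V-q+p$ are old bases. Minimality of $V$ gives $\xi(V)\le\xi(V')-\xi_p+\xi_q$, that is, $\xi(V-q+p)\le\xi(V')$. Since $V-q+p$ is also a new basis, $V'=V-q+p$.

Suppose it is forced. By Lemma~\ref{lem:matroid}, the greedy algorithm for $\cI'$ accepts the elements of $V+p$ in increasing order of priority, and no others, until it has $k$ of them.
\end{proof}

The \emph{random priority} policy $\PRP$ follows this guide, breaking ties by page number.

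\subsection{Proving Theorem~\ref{thm:main}}

Let $F$ be the total number of forced requests. We compare both costs to $F$.

\begin{lemma}[$\PRP$ upper bound]\label{lem:rp}
$\E[\cost(\rseq,\PRP)]\le F\bigl(Z^2+\frac{Z(Z+1)}{2}(H_{k+1}-1)\bigr)$.
\end{lemma}

\begin{lemma}[Optimal policy lower bound]\label{lem:opt}
$\LOPT\ge FZ$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substitute $F\le\LOPT/Z$ into Lemma~\ref{lem:rp}.
\end{proof}

\subsection{Priority policy upper bound}

Let $X$ be the number of ordinary requests that are faults. We deduce Lemma~\ref{lem:rp} from the following estimate.

\begin{lemma}\label{lem:faults}
$\E[X]\le F(H_{k+1}-1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rp}]
At most $FZ$ requests are forced or ignored, and each has latency at most $Z$. Together they contribute at most $FZ^2$.

Consider an ordinary request for $p$ at time $v$ that is served by a miss at time $m$. By Proposition~\ref{prop:guide}, $p\notin V^{(m-1)}$. Let $u$ be the first time in $[m,v]$ with a request for $p$ that is not ignored. The guide cannot gain $p$ in steps $m,\dots,u-1$, so the request at $u$ is a fault. It is not forced, because $v\in[u,u+Z)$ and the request at $v$ is ordinary. Hence it is counted by $X$.

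Charge the latency at $v$, which is $Z-(v-m)\le Z-(v-u)$, to $u$. Each $u$ is charged at most $Z+(Z-1)+\dots+1$ in total. The cost is therefore at most $FZ^2+\frac{Z(Z+1)}{2}X$, and Lemma~\ref{lem:faults} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:faults}]
Define $\Phi_t:=k-\E[\xi(V^{(t)})]$, so that $\Phi_0=0$. The matroid does not depend on the priorities, and any fixed basis has expected total priority $k$. Hence $\Phi_t\ge0$. Let $V$ and $V'$ be the guide before and after a request for $p$. Ignored requests do not change $\Phi$, which leaves two cases.

\emph{An ordinary request decreases $\Phi$ by exactly $\Pr[p\notin V]$.} If every old basis contains $p$, both quantities are zero. Otherwise, with $C$ ranging over the old bases, let
\[
A:=\min_{C\not\ni p}\xi(C),\qquad B:=\min_{C\ni p}\xi(C-p),\qquad\theta:=A-B.
\]
The variable $\theta$ is independent of $\xi_p$. It is nonnegative, because the independent set $\{p\}$ can be extended to a basis using elements of the basis that attains $A$. We have $\xi(V)=\min\{A,B+\xi_p\}$ and $\xi(V')=B+\xi_p$. Therefore
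\[
\E[\xi(V')-\xi(V)]=\E[\max\{\xi_p-\theta,0\}]=\E[e^{-\theta}]=\Pr[\xi_p>\theta]=\Pr[p\notin V].
\]

\emph{A forced request increases $\Phi$ by at most $H_{k+1}-1$.} By Lemma~\ref{lem:isguide}, the increase is $\E[\max_{q\in V+p}\xi_q]-1$. Fix an old basis $C$, independently of the priorities. Every $q\in V\setminus C$ can be exchanged for some $q'\in C$, and $\xi_q\le\xi_{q'}$ by minimality of $V$. So $\max_{q\in V+p}\xi_q\le\max_{q\in C+p}\xi_q$. The right side is the maximum of $k+1$ independent exponential variables of mean $1$, and its expectation is $H_{k+1}$.

Summing over all requests gives $0\le\Phi_T\le F(H_{k+1}-1)-\E[X]$.
\end{proof}

\subsection{Optimal policy lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $t_1<\dots<t_F$ be the times of the forced requests, and fix any schedule. We show by induction on $j$ that it has at least $j$ misses in $[1,t_j]$. This suffices, as each miss has latency $Z$.

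Just before $t_j$ the counter equals $j-1$. Since the request for $p=r_{t_j}$ is forced, some $i\in[0,j-1]$ satisfies $|R_i+p|\ge k+j-i$ at that moment.
\begin{itemize}
\item If $i=0$, then at least $j$ pages outside $[k]$ are requested by time $t_j$. The first request for each is a miss.
\item If $i\ge1$, then $R_i$ was empty after step $t_i$, and the next $Z-1$ requests were ignored. So every page of $R_i+p$ is requested in $[t_i+Z,t_j]$. Proposition~\ref{prop:absent} gives at least $j-i$ misses in $(t_i,t_j]$, and the induction hypothesis gives $i$ more in $[1,t_i]$.\qedhere
\end{itemize}
\end{proof}

\section{Rent-based upper bounds}

We next allow the online cache to be larger than the offline one. Throughout this section, $1\le h\le k$ and $x=h/(k-h+1)$. A sequence is \emph{$b$-bursty} if no page is requested more than $b$ times in any $Z$ consecutive steps. Every sequence is $Z$-bursty.

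\begin{resultbox}
\begin{theorem}\label{thm:lru}
In the uniform model, $\PLRU$ is $(1+7Zx)$-competitive against capacity $h$.
\end{theorem}

\begin{theorem}\label{thm:general}
Let the pages have arbitrary weights, delays at most $Z$, and sizes at most $h$. Against capacity $h$, there are online policies with the following competitive ratios:
\begin{enumerate}
\item[(a)] $1+14Zx$, deterministically;
\item[(b)] $1+O(Z\log(1+x))$, with randomization, if all sizes equal $1$;
\item[(c)] $O(b\log(2k))$ on $b$-bursty sequences, with randomization.
\end{enumerate}
\end{theorem}
\end{resultbox}

Fix $\rseq$ and an optimal schedule of capacity $h$, with caches $O^{(t)}$ and cost $\LOPT:=\cost_h(\rseq)$. Let $W:=\sum_{p\in[n]}c_p$, which does not depend on $\rseq$. If the page $r_t$ was requested before time $t$, let $t^-$ be the time of its previous request.

\subsection{Rents}

In \textsc{Landlord}~\cite{You02}, cached pages pay rent in proportion to their sizes, and a page leaves only after paying its fetch cost. We need only the following consequence of this rule.

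\begin{definition}
A \emph{rent} for a schedule is a sequence $\Delta_1,\dots,\Delta_T\ge0$, extended by $\Delta_j=0$ for $j\le0$, with this property: whenever the schedule misses at time $t$ on a previously requested page $p$,
\begin{equation}\label{eq:rent}
c_p\le s_p\sum_{j\in(t^--Z,\,t]}\Delta_j.
\end{equation}
Its \emph{total} is $\tau:=\sum_j\Delta_j$.
\end{definition}

\subsection{Leaders}

Going through the requests in order, call a request for $p$ at time $t$ a \emph{leader} if $p$ has no leader in $(t-Z_p,t)$. Leaders depend only on $\rseq$. Two leaders of $p$ are at least $Z_p$ steps apart, and each request for $p$ comes less than $Z_p$ steps after its most recent leader.

If $u<v$ are consecutive leaders of $p$, we call $[u,v]$ an \emph{epoch} of $p$ and give it the cost $c_p$. The epoch is \emph{kept} if $p\in O^{(t)}$ for all $t\in[u,v]$, and \emph{broken} otherwise.

\subsection{Proving Theorems~\ref{thm:lru} and~\ref{thm:general}}

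In \emph{classical file caching}, each requested page must be brought into the cache immediately, and loading $p$ costs $c_p$. We use two published results about this problem. Both concern oblivious adversaries and allow an additive constant independent of the requests.
\begin{itemize}
\item For unit sizes and arbitrary costs, there is a randomized online algorithm of capacity $k'$ that is $O\bigl(1+\log\frac{k'}{k'-h'+1}\bigr)$-competitive against capacity $h'\le k'$~\cite{BBN12}.
\item For arbitrary integer sizes and arbitrary costs, there is a randomized online algorithm of capacity $k'\ge2$ that is $O(\log k')$-competitive against capacity $k'$, and hence against any smaller capacity~\cite{ACER12}.
\end{itemize}
The theorems follow from these results and three lemmas.

\begin{lemma}\label{lem:rent}
If all sizes are at most $h$, a schedule with a rent of total $\tau$ costs at most $\LOPT+7Zh\tau+ZW$.
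\end{lemma}

\begin{lemma}\label{lem:reduction}
Let $s:=\max_p s_p$. Suppose classical file caching, on the given pages and one extra page of size $s$ and cost $\min_pc_p$, has an online algorithm of capacity $k+s$ that is $\alpha$-competitive against capacity $h+s$. Then some online policy of capacity $k$ is $8\alpha b$-competitive against capacity $h$ on $b$-bursty sequences, for every $b$.
\end{lemma}

\begin{lemma}\label{lem:broken}
The broken epochs have total cost at most $2\LOPT$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lru}]
Let $\Delta_j:=Z/(k-h+1)$ if the optimal schedule misses at time $j$, and $\Delta_j:=0$ otherwise. Then $\tau\le\LOPT/(k-h+1)$.

Suppose LRU misses at $t$ on a previously requested page $p$. By Proposition~\ref{prop:evicted}, it evicted $p$ in $(t^-,t]$. At that moment, each of the other $k$ candidates had been requested after $t^-$. So at least $k+1$ distinct pages are requested in $[t^-,t]$. By Proposition~\ref{prop:absent}, the optimal schedule has at least $k-h+1$ misses in $(t^--Z,t]$. This proves~\eqref{eq:rent}, and Lemma~\ref{lem:rent} gives the theorem.
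\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For (a), we follow the guide obtained by running \textsc{Landlord} on the leaders. It starts empty and changes only at leaders. At a leader for $p$, add $p$ if it is absent and set its \emph{credit} to $c_p$. Then repeat the following while the total size exceeds $k$. Let $\delta$ be the least ratio of credit to size in the guide, make each page $q$ in the guide pay $\delta s_q$ from its credit, and remove a page with no credit left. Let $\Delta_t$ be the sum of the values $\delta$ in step $t$.

Suppose the policy misses at $t$ on a previously requested page $p$. Let $u$ be the last leader of $p$ before $t$, so that $u>t^--Z$. By Proposition~\ref{prop:guide}, $p\notin V^{(t-1)}$. Thus $p$ paid its whole credit $c_p$ during steps $u,\dots,t-1$, which proves~\eqref{eq:rent}.

Whenever a value $\delta$ is used in step $t$, the guide has size at least $k+1$. So its pages outside $O^{(t)}$ pay at least $(k-h+1)\delta$ together. For each such page $q$, its most recent leader either starts a broken epoch or is the last leader of $q$. A page $q$ pays at most $c_q$ per leader. By Lemma~\ref{lem:broken},
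\[
(k-h+1)\,\tau\le2\LOPT+W,
\]
and Lemma~\ref{lem:rent} gives (a).

For (b), if $x\le1$ then $x\le\log_2(1+x)$, and we use (a). If $x>1$, apply Lemma~\ref{lem:reduction} with $b=Z$ and $s=1$ to the algorithm of~\cite{BBN12}. Since $\frac{k+1}{k-h+1}=1+x$, it has $\alpha=O(\log(1+x))$. For (c), apply Lemma~\ref{lem:reduction} to the algorithm of~\cite{ACER12}, noting that $k+s\le2k$.
\end{proof}

\subsection{Online policy upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
By Proposition~\ref{prop:aggregate}, the cost is the sum of $a_t$ over the schedule's misses. Misses at first requests contribute at most $ZW$. Misses at times when the optimal schedule also misses contribute at most $\LOPT$. Call each remaining miss \emph{near} if $t-t^-<2Z$, and \emph{far} otherwise.

Suppose a near miss on $p$ at time $t$ serves the request at time $v$. Then $t\le v<t+Z$, so $(t^--Z,t]\subseteq(v-4Z,v]$. By~\eqref{eq:rent}, the latency at $v$ is at most
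\[
c_p\le h\sum_{j\in(v-4Z,\,v]}\Delta_j.
\]
There is one request per step. Summing over $v$ shows that near misses contribute at most $4Zh\tau$.

Now take a far miss on $p$ at time $t$, and let $J:=[t^-+Z,t]$. The optimal schedule does not miss on $p$ in $(t^-,t]$. By Proposition~\ref{prop:absent}, $p\in O^{(j)}$ for every $j\in J$. Since $t-t^-\ge2Z$, the intervals $J$, $J-Z$, and $J-2Z$ cover $(t^--Z,t]$. Thus~\eqref{eq:rent} gives
\[
c_p\le\sum_{j\in J}s_p\,(\Delta_j+\Delta_{j-Z}+\Delta_{j-2Z}).
\]
Different far misses on the same page have disjoint intervals $J$, and each $O^{(j)}$ has total size at most $h$. So the sum of $c_p$ over all far misses is at most $3h\tau$. As $a_t\le Zc_p$, far misses contribute at most $3Zh\tau$.
\end{proof}

The next proof uses a dummy page to let a classical algorithm decline to keep a requested page. See~\cite{EILN15} for earlier work relating caching with and without this option.

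\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $\cA$ be the classical algorithm and $z$ the extra page. At each leader $t$, give $\cA$ a request for $r_t$ and then one for $z$. This input does not depend on random bits. Let $A_t$ be the set of pages other than $z$ that $\cA$ then holds; it has size at most $k$. We follow the guide with $V^{(0)}=\emptyset$,
\[
V^{(t)}=(V^{(t-1)}+r_t)\cap A_t\quad\text{at leaders},
\]
and $V^{(t)}=V^{(t-1)}$ at all other times.

Let $G$ be the sum of $c_{r_v}$ over the leaders $v$ that are faults. If such a leader ends an epoch $[u,v]$ of $p$, then $p\notin A_t$ for some leader $t\in[u,v)$. So $\cA$ loads $p$ between serving these two requests for $p$. Adding the first leaders, we get $G\le\cost(\cA)+W$.

For an epoch $[u,v]$ of $p$, all requests for $p$ in $[u,v)$ lie in $[u,u+Z_p)$. So at most one of them is a miss, and it is a fault by Proposition~\ref{prop:guide}. If it occurs at $u$, charge it to $u$. Otherwise $p$ stays outside the guide until $v$, so $v$ is a fault, and we charge it to $v$. Each leader is charged at most twice. From its last leader onward, each page misses at most once. Since $a_t\le b\,c_{r_t}$ on a $b$-bursty sequence, the policy costs at most
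\begin{equation}\label{eq:reduction}
b\,(2G+W)\le b\,(2\cost(\cA)+3W).
\end{equation}

It remains to give a classical offline solution of capacity $h+s$. After step $t$, it holds $z$ and the pages that have a kept epoch $[u,v]$ with $u\le t<v$. These pages lie in $O^{(t)}$, so they fit. At a leader for $p$ that ends a kept epoch, it already holds $p$. At any other leader, it evicts $z$ and loads $p$. In both cases it then drops $p$ unless a kept epoch of $p$ starts now, and reloads $z$ if necessary.

This solution pays only at first leaders and at ends of broken epochs, and it pays at most $2c_p$ each time. By Lemma~\ref{lem:broken}, its cost is at most $4\LOPT$ plus a constant. Hence $\E[\cost(\cA)]$ is at most $4\alpha\LOPT$ plus a constant, and~\eqref{eq:reduction} completes the proof.
\end{proof}

\subsection{Optimal policy lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:broken}]
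If $[u,v]$ is a broken epoch of $p$, then by Proposition~\ref{prop:absent} the optimal schedule misses on $p$ at some $m\in(u-Z_p,v]$. Charge the epoch to this miss. For a given $m$, at most one epoch of $p$ has $u<m\le v$, and at most one has $u\in[m,m+Z_p)$. So each miss on $p$, which has latency $c_p$, is charged at most twice.
\end{proof}

\section{Burst-based lower bounds}

Both lower bounds hold in the uniform model, even when an additive constant is allowed.

\begin{resultbox}
\begin{theorem}\label{thm:lb}
Let $Z,k\ge1$ and $n\ge k+1$. Every $\rho$-competitive randomized online policy has $\rho\ge1+\frac{Z+1}{2}(H_{k+1}-1)$.
\end{theorem}

\begin{theorem}\label{thm:lb-aug}
Let $2\le h\le k$ and $x=h/(k-h+1)$, and let $n$ be sufficiently large in terms of $k$. Every randomized online policy that is $\rho$-competitive against capacity $h$ has $\rho\ge1+\frac{Z}{24}\ln(1+x)$. If the policy is deterministic, then $\rho\ge1+\frac{Zx}{8}$.
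\end{theorem}
\end{resultbox}

Each proof builds a sequence out of rounds. Suppose the policy pays at least $y$ per round in expectation, while some offline schedule pays $y'$ per round. Taking expectations in the definition of competitiveness and letting the number of rounds grow gives $\rho\ge y/y'$. When the rounds are drawn independently of the policy, we may fix its random bits and treat it as deterministic.

\subsection{The guessing game}

A \emph{burst} for $p$ consists of $Z$ consecutive requests for $p$. If its first request is a miss, it costs $Z(Z+1)/2$. Let $P$ be a set of $m>k$ pages and let $g\le k$. In the \emph{guessing game} on $(P,g)$, we draw a uniformly random sequence $\pi_1,\dots,\pi_g$ of distinct pages of $P$. For $j=1,\dots,g$, \emph{stage} $j$ consists of bursts for $\pi_j,\pi_1,\dots,\pi_{j-1}$, in this order. The bursts may be separated by a fixed string of requests for pages outside $P$.

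\begin{lemma}\label{lem:game}
Fix a deterministic online policy and the requests before the game. Suppose that no page of $P$ is ever in flight at the first step of a burst. Then the expected latency of the bursts is at least
\[
\frac{Z(Z+1)}{2}\sum_{j=1}^{g}\frac{m-k}{m-j+1}.
\]
\end{lemma}

\begin{proof}
Condition on $\pi_1,\dots,\pi_{j-1}$. This determines the cache $S$ at the first step of stage $j$. If $\pi_i\notin S$ for some $i\le j$, then $\pi_i$ is neither cached nor in flight until its burst in this stage, which therefore starts with a miss. This is certain if $S$ omits one of $\pi_1,\dots,\pi_{j-1}$. Otherwise, at least $m-k$ of the $m-j+1$ equally likely values of $\pi_j$ lie outside $S$.
\end{proof}

\subsection{Proving Theorems~\ref{thm:lb} and~\ref{thm:lb-aug}}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\rho_0:=1+\frac{Z+1}{2}(H_{k+1}-1)$. Each round starts with a set $O\subseteq[k+1]$ of $k$ pages, initially $[k]$. Let $f$ be the remaining page of $[k+1]$. The round has three parts:
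\begin{enumerate}
\item $2\lceil\rho_0\rceil$ \emph{passes}, each consisting of one burst for every page of $O$;
\item one request for $f$, followed by $Z-1$ requests for a page of $O$;
\item the guessing game on $([k+1],k)$, with nothing between the bursts.
\end{enumerate}
The next round uses $O=\{\pi_1,\dots,\pi_k\}$. An offline schedule that starts the round with cache $O$ misses only on $f$. When $f$ arrives, in the first step of part~3, it evicts the page outside $\{\pi_1,\dots,\pi_k\}$. It pays $Z$ per round.

We show that the policy pays at least $Z\rho_0$ in expectation, conditioned on the earlier rounds. Group the passes into consecutive pairs. If every pair contains a miss, we are done. Otherwise, take a pair with no miss. A pass has at least $Z$ steps, so during the second pass of this pair nothing is in flight and nothing arrives. All its requests are then hits, so the cache equals $O$, and it remains so for the rest of part~1.

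In that case the policy pays $Z$ in part~2, and nothing is in flight at the first step of part~3. If nothing is in flight at the first step of a burst, the cache is constant during that burst and only its first request can miss. So nothing is in flight at the first step of the next burst either. Lemma~\ref{lem:game} with $m=k+1$ shows that part~3 costs at least $\frac{Z(Z+1)}{2}(H_{k+1}-1)$ in expectation. The total is at least $Z\rho_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-aug}]
Let $g:=h-1\ge h/2$. The offline cache starts each round as $O+1$, where $O$ is a set of $g$ pages other than page $1$. A round begins with $d$ \emph{probes}, which are single requests for distinct pages outside $O+1$. Let $P$ consist of $O$ and the probed pages. The round continues with bursts for at most $g$ distinct pages of $P$. Every probe and every burst is followed by $Z$ requests for page $1$. Thus only page $1$ can be in flight when a probe or burst starts.

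The offline schedule picks a set $O'\subseteq P$ of $g$ pages that includes all pages with bursts in this round. Whenever a probed page arrives, $g+1$ pages of $P$ are present, and it evicts one outside $O'$. It pays $dZ$ and ends the round with cache $O'+1$.

For a deterministic policy, take $d:=k-h+2\le2(k-h+1)$, so that $|P|=k+1$. Choose each probe outside the policy's current cache, which is possible for large $n$. Then issue $g$ bursts, each for a page of $P$ outside its current cache. This gives
\[
\rho\ge1+\frac{Z+1}{2}\cdot\frac gd\ge1+\frac{Zx}{8}.
\]

For a randomized policy, take $d:=2(k-h+1)$ and $m:=|P|=g+d$, so that $m-k=d/2$. Choose each probe uniformly among the permitted pages. There are at least $n-m$ of these, so it misses with probability at least $1-k/(n-m)$. Then play the guessing game on $(P,g)$. By Lemma~\ref{lem:game},
\[
\rho\ge1-\frac{k}{n-m}+\frac{Z+1}{4}\sum_{i=d+1}^{m}\frac1i
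\ge1-\frac{k}{n-m}+\frac{Z+1}{4}\ln\Bigl(1+\frac{g}{d+1}\Bigr).
\]
We have $g/(d+1)\ge x/6$, and $\ln(1+x/6)\ge\frac16\ln(1+x)$ by concavity. The claim follows once $n$ is large enough that $k/(n-m)\le\frac1{24}\ln(1+x)$.
\end{proof}

\section{Discussion}

For large caches, delayed hits multiply the optimal randomized ratio by $(1+o(1))\frac{Z+1}{2}$. This factor is the cost of a missed burst divided by the cost of a single miss. The exact value of $\rho^*(Z,k)$ remains open for $Z\ge2$. The gap of $Z-1$ arises because we charge $Z^2$ for each forced request and the requests ignored after it, whereas the matching part of the lower bound costs only $Z$. Can a policy that uses the ignored requests close this gap?

Two questions remain for heterogeneous pages. First, our proof of the ratio $1+O(Z\log(1+x))$ requires unit sizes when $x>1$. By Lemma~\ref{lem:reduction}, an analogue of the bound of~\cite{BBN12} for arbitrary sizes would remove this restriction. Second, that lemma loses a constant factor. It would be interesting to find a reduction for weighted pages that preserves the leading constant, as Theorem~\ref{thm:main} does for identical ones.

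\begin{thebibliography}{ASWB20}
\small

\bibitem[ACER12]{ACER12} A.~Adamaszek, A.~Czumaj, M.~Englert, and H.~R\"acke. An $O(\log k)$-competitive algorithm for generalized caching. In \emph{SODA}, 2012.

\bibitem[ACN00]{ACN00} D.~Achlioptas, M.~Chrobak, and J.~Noga. Competitive analysis of randomized paging algorithms. \emph{Theoretical Computer Science}, 234, 2000.

\bibitem[ASWB20]{ASWB20} N.~Atre, J.~Sherry, W.~Wang, and D.~S. Berger. Caching with delayed hits. In \emph{SIGCOMM}, 2020.

\bibitem[BBN12]{BBN12} N.~Bansal, N.~Buchbinder, and J.~Naor. A primal-dual randomized algorithm for weighted paging. \emph{Journal of the ACM}, 59(4), 2012.

\bibitem[BMN15]{BMN15} G.~S. Brodal, G.~Moruz, and A.~Negoescu. OnlineMin: A fast strongly competitive randomized paging algorithm. \emph{Theory of Computing Systems}, 56, 2015.

\bibitem[EILN15]{EILN15} L.~Epstein, C.~Imreh, A.~Levin, and J.~Nagy-Gy\"orgy. Online file caching with rejection penalties. \emph{Algorithmica}, 71, 2015.

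\bibitem[FKL+91]{FKL91} A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young. Competitive paging algorithms. \emph{Journal of Algorithms}, 12, 1991.

\bibitem[GSS25]{GSS25} K.~Gurushankar, N.~G. Singer, and B.~Subercaseaux. Latency guarantees for caching with delayed hits. arXiv:2501.16535, 2025.

\bibitem[KP00]{KP00} E.~Koutsoupias and C.~H. Papadimitriou. Beyond competitive analysis. \emph{SIAM Journal on Computing}, 30, 2000.

\bibitem[KV05]{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

\bibitem[LRL26]{LRL26} T.~Lu, R.~Ren, and S.~Liu. Paging with per-replacement maximum delay. arXiv:2608.25290, 2026.

\bibitem[LTC+26]{LTC26} K.~Liu, X.~Tang, L.~Chen, G.~Quan, and X.~Q. Pham. Distributed caching with delayed hits. In \emph{INFOCOM}, 2026.

\bibitem[MS91]{MS91} L.~A. McGeoch and D.~D. Sleator. A strongly competitive randomized paging algorithm. \emph{Algorithmica}, 6, 1991.

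\bibitem[MW20]{MW20} P.~Manohar and J.~Williams. Lower bounds for caching with delayed hits. arXiv:2006.00376, 2020.

\bibitem[Oxl11]{Oxl11} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem[ST85]{ST85} D.~D. Sleator and R.~E. Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM}, 28, 1985.

\bibitem[TWZ+25]{TWZ25} H.~Tan, Y.~Wang, C.~Zhang, et al. Asymptotically tight approximation for online file caching with delayed hits and bypassing. \emph{IEEE Transactions on Networking}, 2025.

\bibitem[You91]{You91} N.~E. Young. On-line caching as cache size varies. In \emph{SODA}, 1991.

\bibitem[You02]{You02} N.~E. Young. On-line file caching. \emph{Algorithmica}, 33, 2002.

\bibitem[ZTL+22]{ZTL22} C.~Zhang, H.~Tan, G.~Li, Z.~Han, S.~H.-C. Jiang, and X.-Y. Li. Online file caching in latency-sensitive systems with delayed hits and bypassing. In \emph{INFOCOM}, 2022.

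\end{thebibliography}

\end{document}
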